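\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,bbm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\usepackage[title]{appendix}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dHSIC}{\mathrm{dHSIC}}
\newcommand{\neff}{n_\epsilon}

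\begin{document}
\allowdisplaybreaks[3]

\title{\bf Minimax Joint Independence Testing Across\\ Differentially Private Curators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private tests of joint independence usually assume that one curator sees all $d$ variables of every individual. In this paper, each variable is held by a different curator, and everything the curators exchange must be $\epsilon$-differentially private. We determine the optimal power of nonparametric joint independence tests in this model, with no limit on the number of rounds. For Sobolev alternatives of smoothness $s$ and total dimension $p$, the minimax $L_2$ separation is of order
$(n\epsilon^{2d-2})^{-2s/(4s+2p-p/d)}$.
This is polynomially slower than the single-curator rate $n^{-2s/(4s+p)}$, even at $\epsilon=1$. A two-round kernel test with finite-sample level attains the rate. One round does not: the non-interactive rate is $(n\epsilon^{2d-2})^{-2s/(4s+2p)}$. For contingency tables with $k$ levels per variable, detecting dependence at total variation distance $\rho$ takes of order $k^{d-1/2}/(\rho^2\epsilon^{2d-2})$ observations. All of these bounds match up to constants. The lower bounds rest on a new inequality that limits how much of a degenerate U-statistic any interactive private transcript can explain.
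\end{abstract}

\section{Introduction}

Checking a structural equation model, or the output of an independent component analysis, comes down to asking whether several random vectors are jointly independent. The question cannot be answered pair by pair. \cite{Pfister} proposed the $d$-variable Hilbert--Schmidt independence criterion (dHSIC) for this purpose. For two vectors of total dimension $p$, kernel tests of this kind attain the minimax $L_2$ separation $n^{-2s/(4s+p)}$ over Sobolev balls of smoothness $s$ \citep{Albert}.

When the data are confidential, the test should also be differentially private (DP) in the sense of \cite{Dwork}. \cite{KimSchrab} showed how to privatize permutation tests, and \cite{Kim} obtained sharp rates for private smooth two-sample testing. The starting point of this paper is the DP permutation test for joint independence of \cite{Liu}. They proved that it is minimax optimal in the dHSIC metric. They also showed that, for balanced dimensions, it keeps the rate $n^{-2s/(4s+p)}$ throughout a low-privacy regime.

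These tests need a curator who sees complete records. However, the financial and medical variables that motivate \cite{Liu} are often collected by different institutions. A bank, an insurer and a hospital may serve the same people and be unable to show their files to one another. Each can study its own marginal distribution without help, so dependence is exactly the part of the distribution that requires them to cooperate.

Existing theory for such vertically partitioned data mostly concerns estimation. \cite{McGregor} and \cite{Haitner} proved lower bounds for two-party inner products. \cite{CAC} found minimax rates for one correlation coefficient shared between two servers. Later work treats linear regression \citep{ACC} and covariance matrices \citep{Cov}. \cite{Amorino} studied density and moment estimation when every entry is privatized separately. On the testing side, \cite{Vepakomma} privatized distance correlation for two parties, without minimax guarantees. \cite{Hadar} and \cite{Andoni} studied two-party correlation and independence problems under communication constraints. We are not aware of a minimax theory for nonparametric independence testing across private curators, even for $d=2$.

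The obstacle is the lower bound. The hardest alternatives are mixtures of many weak perturbations whose first-order effects cancel, so the Fisher information bounds used for estimation are not enough. Lower bounds for locally private testing deal with mixtures by letting each observation be queried once \citep{ACLST}. Our curators may return to a record many times, and they may compute arbitrary private functions of an entire column. Moreover, their inputs are dependent under the alternative.

In this paper, we solve the problem for every fixed $d\ge2$. Write $\neff:=n\epsilon^{2d-2}$. The results are as follows.
\begin{itemize}
\item \textbf{Minimax Rates Under Arbitrary Interaction.} Over the Sobolev class of \cite{Liu}, the minimax $L_2$ separation is $\neff^{-2s/(4s+2p-p/d)}$. Separating the variables therefore changes the exponent of $n$ for every $\epsilon\le1$. For $k\times\dots\times k$ tables, the sample complexity is $k^{d-1/2}/(\rho^2\epsilon^{2d-2})$.
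\item \textbf{Two Rounds Are Necessary and Sufficient.} Both rates are attained by a two-round resampling test. Over the same Sobolev class, the best non-interactive test has the strictly slower rate $\neff^{-2s/(4s+2p)}$.
\item \textbf{A Second-Order Information Bound.} We bound the variance of the conditional expectation of a dHSIC-type U-statistic, given any private transcript. An interpolation argument turns this bound, which involves only the null distribution, into lower bounds against composite alternatives.
\end{itemize}

Section~\ref{sec_model} describes the model. Section~\ref{sec_tests} constructs the tests. Section~\ref{sec_minimax} gives the information bound and the minimax rates, and Section~\ref{sec_disc} discusses their scope. All proofs are in the Appendix.

\emph{Notations.} We write $[n]=\{1,\dots,n\}$, and $x\circ y$ for the entrywise product of two vectors. The norm $\|\cdot\|$ is the Euclidean or Hilbert norm. Superscripts $j$ and $l$ index curators. We fix $d\ge2$ and error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$, and we take $\epsilon\in(0,1]$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta$ unless stated otherwise. In results on the $L_2$ metric they may also depend on the parameters of the Sobolev class.

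\section{Joint Independence Test with Separate Curators}\label{sec_model}

\subsection{Non-private Criterion}

Let $(X^1,\dots,X^d)$ have law $P$ on a product of Polish spaces $\X^1\times\dots\times\X^d$, with marginals $P^j$. From $n$ independent rows $(X^1_i,\dots,X^d_i)$ we wish to test
\[
H_0:P=\otimes_{j=1}^dP^j\quad\text{versus}\quad H_1:P\ne\otimes_{j=1}^dP^j .
\]
Let $k^j$ be a continuous positive semi-definite kernel on $\X^j$ with $k^j(x,x)\le1$, and let $\psi^j(x)=k^j(x,\cdot)$. The criterion of \cite{Pfister}, in the unsquared form used by \cite{Liu}, is
\[
\dHSIC(P):=\Big\|\int\psi^1(x^1)\otimes\dots\otimes\psi^d(x^d)\dd\big(P-\otimes_jP^j\big)\Big\| .
\]
The power of our main test also depends on $\tau_j:=\{\E\,k^j(X^j_1,X^j_2)^2\}^{1/2}\le1$. This quantity is small when $P^j$ is spread out relative to the bandwidth of $k^j$.

\subsection{Private Protocols}

Curator $j$ holds the column $\mathbf X^j=(X^j_1,\dots,X^j_n)$, and the rows are aligned across curators. A \emph{protocol} starts from public randomness $\Pi_0$, independent of the data. At step $t=1,\dots,T$, a designated curator $j_t$ posts a message $\Pi_t$, drawn from a Markov kernel given $\mathbf X^{j_t}$ and $\Pi_0,\dots,\Pi_{t-1}$. Messages lie in standard Borel spaces, and $T$ is finite but arbitrary. Private memory is covered by this description, since a curator can redraw it from its conditional law at each step. A \emph{test} $\phi$ is a $\{0,1\}$-valued function of the transcript $\Pi=(\Pi_0,\dots,\Pi_T)$.

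\begin{definition}
A protocol is $(\epsilon,\delta)$-DP if $\Pb(\Pi\in A\mid x)\le e^\epsilon\Pb(\Pi\in A\mid x')+\delta$ for all measurable $A$ and all datasets $x,x'$ that differ in one entry. It is \emph{non-interactive} if each curator posts one message, which depends only on its own column, its own coins and $\Pi_0$.
\end{definition}

Protecting whole rows instead of single entries gives the same rates. That requirement is stronger, so our lower bounds still hold, and our tests meet it when run with $\epsilon/d$.

Let $\Phi_{\rm int}$ be the set of tests that come from $(\epsilon,\delta)$-DP protocols and have level $\alpha$ under every product distribution. Let $\Phi_{\rm ni}$ be the non-interactive ones. For a family of alternatives $\cP(\rho)$, the minimax separations are
\[
\rho^*_{\bullet}(\cP):=\inf\Big\{\rho>0:\ \text{some }\phi\in\Phi_\bullet\text{ has }\E_P[\phi]\ge1-\beta\text{ for all }P\in\cP(\rho)\Big\},\quad \bullet\in\{{\rm int},{\rm ni}\}.
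\]

\section{Differentially Private dHSIC Across Curators}\label{sec_tests}

\subsection{Bounded Random Features}

Our tests replace $\psi^j(x)$ by a random scalar $f^j(x)$. A Gaussian projection would preserve norms, but it is unbounded and cannot be privatized directly. The next lemma gives a bounded substitute at no logarithmic cost. It is a form of the theorem of Grothendieck and \cite{Maurey} on operators from $\ell_1$ to Hilbert space; see \cite{Pisier}. We include a short proof by the classical truncation argument.

\begin{lemma}[Bounded Features]\label{le_feat}
Let $k$ be a continuous kernel on a Polish space $\X$ with $k(x,x)\le1$ and feature map $\psi$. For $\beta'\in(0,1)$, there are a constant $c>0$ depending only on $\beta'$ and a random measurable function $f:\X\to[-1,1]$ with the following property. For every finite signed measure $\nu$ on a product $\X\times\mathbb Y$ and every bounded measurable map $u$ from $\mathbb Y$ to a separable Hilbert space,
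\[
\Pb\Big(\Big\|\int f(x)u(y)\dd\nu\Big\|\ge c\,\Big\|\int\psi(x)\otimes u(y)\dd\nu\Big\|\Big)\ge1-\beta' .
\]
\end{lemma}

From now on, $f^1,\dots,f^d$ are independent public draws from Lemma~\ref{le_feat} for the kernels $k^1,\dots,k^d$, with $\beta'=\beta/(2d)$.

\subsection{The Two-Round Test}

In the first round, every curator posts one randomized response \citep{Warner} per record. In the second round, each curator multiplies the responses of a set of other curators and treats the products as public labels. It then tests whether those labels depend on its own \emph{uncompressed} column. The second round is an instance of the private resampling test of \cite{KimSchrab}. For $d=2$, the asymmetric design resembles the interactive correlation estimator of \cite{CAC}.

\begin{algorithm}[ht]
\caption{Two-Round Private Joint Independence Test}\label{alg}
\begin{algorithmic}[1]
\STATE Set $N=\lfloor n/2\rfloor$, $B=\lceil d2^{d-1}/\alpha\rceil$ and $\vartheta=\tanh(\epsilon/4)$.
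\STATE \textbf{Round 1.} Each curator $l$ posts independent signs $Z^l_i$ with means $\vartheta f^l(X^l_i)$, $i\in[n]$.
\FOR{$j\in[d]$ and nonempty $S\subseteq[d]\setminus\{j\}$}
\STATE For $i\in[N]$, a public fair coin sets $D^{(0)}_i$ to either $\prod_{l\in S}Z^l_i$ or $-\prod_{l\in S}Z^l_{N+i}$.
\STATE Draw public fair signs $D^{(b)}_i$ for $i\in[N]$ and $b\in[B]$.
\STATE \textbf{Round 2.} With private i.i.d.\ standard Laplace variables $\zeta_b$, curator $j$ computes
\begin{equation}\label{eq_M}
M_b=\Big\|\sum_{i=1}^ND^{(b)}_i\psi^j(X^j_i)\Big\|+\frac{2^{d+2}}{\epsilon}\zeta_b,\qquad b=0,\dots,B,
\end{equation}
and posts the bit $\one(M_0>\max_{b\in[B]}M_b)$.
\ENDFOR
\STATE Reject $H_0$ if any bit posted in Round 2 equals one.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Properties of the Two-Round Test]\label{th_test}
Algorithm~\ref{alg} satisfies the following.\\
(i) (Privacy Guarantee) The protocol is $(\epsilon,0)$-DP.\\
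(ii) (Validity) The type I error is at most $\alpha$ for every $n$ and every product distribution.\\
(iii) (Uniform Power) There is a constant $C$ such that the power is at least $1-\beta$ whenever
\begin{equation}\label{eq_power}
\dHSIC(P)^2\ge\frac{C}{\neff}\Big(\min_{j\in[d]}\tau_j+\frac1{\sqrt{n\epsilon^2}}\Big).
\end{equation}
\end{theorem}

The test is symmetric in the variables and does not need to know which $\tau_j$ is smallest. The constant does not depend on the kernels, so the bandwidths may shrink with $n$.

\subsection{The One-Round Test}

Without interaction, the curators can post noisy block sums of their scalar features. \cite{CAC} used block sums to estimate a correlation. Joint cumulants extend the idea to $d$ variables.

\begin{proposition}[One-Round Test]\label{pr_ni}
There is a non-interactive $(\epsilon,0)$-DP test of level $\alpha$ whose power is at least $1-\beta$ whenever $\dHSIC(P)^2\ge C/\neff$.
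\end{proposition}

The two guarantees differ by the factor in parentheses in \eqref{eq_power}. This factor is of constant order for a fixed kernel and distribution. It is polynomially small for the shrinking bandwidths needed in the $L_2$ metric.

\section{Uniform Power and Minimax Optimality}\label{sec_minimax}

Throughout this section we assume that $\neff\ge1$ and $0\le\delta\le n^{-13}$. The exponent $13$ has not been optimized.

\subsection{An Information Bound for Arbitrary Protocols}\label{sec_info}

All our lower bounds come from one discrete model, a $d$-way version of the perturbation used by \cite{Paninski}. Let $m_1,\dots,m_d\ge1$ be integers, $m=\prod_jm_j$ and $\cC=\prod_j[m_j]$. The $j$th variable is a pair $X^j=(c^j,\sigma^j)\in[m_j]\times\{\pm1\}$, and $c=(c^1,\dots,c^d)$. For $\theta\in[-1,1]^{\cC}$, let
\[
P_\theta(c,\sigma)=\frac1{2^dm}\Big(1+\theta_c\prod_{j=1}^d\sigma^j\Big).
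\]
The product of the marginals of $P_\theta$ is the uniform law $P_0$. For weights $w\in[-1,1]^{\cC}$, define the following sum over ordered pairs of rows:
\[
U_w:=m\sum_{a\ne b}w_{c_a}\one(c_a=c_b)\prod_{j=1}^d\sigma^j_a\sigma^j_b .
\]
For $w\equiv1$, this is a multiple of an unbiased estimator of $\dHSIC(P_\theta)^2$ with the kernels $\one(x=x')$. Its variance under $P_0$ is $2mn(n-1)$.

\begin{theorem}[Second-Order Information Bound]\label{th_info}
For every $(\epsilon,\delta)$-DP protocol and every $w\in[-1,1]^{\cC}$,
\begin{equation}\label{eq_info}
\E_{P_0}\big[\E_{P_0}(U_w\mid\Pi)^2\big]\le C_d\big\{m_*\neff^2+m\,\neff+(nm)^5\delta\big\},
\end{equation}
where $m_*=\max_jm_j$ and $C_d$ depends only on $d$. For non-interactive protocols, the same holds with $m_*=\min_jm_j$.
\end{theorem}

The first term dominates in our applications. Compare it with the full variance $mn^2$. Of the $d$ alphabet sizes whose product is $m$, the transcript retains at most one, and each of the other $d-1$ curators reduces the sample size by a factor $\epsilon^2$.

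The proof reveals a random subset of the entries. This lets us replace the contribution of whichever curator is speaking by noise that is independent of the protocol. Revealing random entries also controls the correlations that the transcript creates between different rows. That second use is the pinning idea of \cite{Montanari} and \cite{RT}.

Theorem~\ref{th_info} bounds second derivatives of the power function at $\theta=0$. Public randomness can shift the base point from $0$ to any small $\theta$, a device that \cite{Hadar} used for a scalar correlation. Integrating along a path of priors then gives the next result.

\begin{proposition}[Undetectable Alternatives]\label{pr_lower}
Let $m_*$ be as in Theorem~\ref{th_info}, and suppose that $\gamma_0^2:=m/(\sqrt{m_*}\,\neff)\le2^d$. There are constants $c_0,c_1>0$ such that the following holds for all $0<\gamma\le c_0\gamma_0$. For every $(\epsilon,\delta)$-DP test with $\E_{P_0}[\phi]\le\alpha$, there is a $\theta$ with
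\[
\|\theta\|_\infty\le\gamma\le\tfrac12,\qquad \|\theta\|_1/m\ge c_1\gamma,\qquad \E_{P_\theta}[\phi]<1-\beta .
\]
\end{proposition}

\subsection{Uniform Power in \texorpdfstring{$L_2$}{L2} Metric}

Let $\X^j=\R^{p_j}$ and $p=\sum_jp_j$. Fix $s,R>0$ and $M\ge2$. For $P$ with density $p_X$ and marginal densities $p_{X^j}$, put $g_P=p_X-\prod_jp_{X^j}$, and let $\mathcal Fg_P$ be its Fourier transform. The class $\cP^s_{L_2}(\rho)$ of \cite{Liu} consists of all $P$ such that
\[
\|g_P\|_{L_2}\ge\rho,\qquad\int\|\xi\|^{2s}|\mathcal Fg_P(\xi)|^2\dd\xi\le(2\pi)^pR^2,\qquad \max\Big\{\|p_X\|_\infty,\Big\|\prod_jp_{X^j}\Big\|_\infty\Big\}\le M .
\]
Let $\bar\cP^s_{L_2}(\rho)$ be the subclass in which each marginal density is also bounded by $M$.

\begin{theorem}[Minimax Separation in $L_2$]\label{th_L2}
(i) Over all protocols,
\[
\rho^*_{\rm int}(\cP^s_{L_2})\asymp\big(n\epsilon^{2d-2}\big)^{-\frac{2s}{4s+2p-p/d}} .
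\]
(ii) Over non-interactive protocols,
\[
\rho^*_{\rm ni}(\cP^s_{L_2})\asymp\big(n\epsilon^{2d-2}\big)^{-\frac{2s}{4s+2p}} .
\]
(iii) Let $p_{\max}=\max_jp_j$. If $3p_{\max}\le4s+2p$, then
\[
\rho^*_{\rm int}(\bar\cP^s_{L_2})\asymp\big(n\epsilon^{2d-2}\big)^{-\frac{2s}{4s+2p-p_{\max}}} .
\]
The lower bound in (iii) holds without this condition. The rates in (i) and (iii) are attained by Algorithm~\ref{alg} with Gaussian kernels.
\end{theorem}

Part (iii) is the easiest to interpret. In the single-curator denominator $4s+p$, each coordinate counts once. Here the coordinates of the largest vector count once and all others count twice, and no further interaction can change this. The condition in (iii) holds in the balanced case $2p_j\le p$ considered by \cite{Liu}.

In the larger class $\cP^s_{L_2}$, one marginal may be concentrated if another is diffuse. The least favorable distribution for interactive tests spreads all marginals over equally many cells, which replaces $p_{\max}$ by $p/d$. The distribution we use against non-interactive tests does the opposite and confines some marginal to a single cell.

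For example, take three scalar variables with $s=1$ and fixed $\epsilon$. The rate is $n^{-2/7}$ with one curator, $n^{-2/9}$ with three curators who interact, and $n^{-1/5}$ with three curators who do not.

\subsection{Uniform Power in Total Variation and dHSIC Metrics}

Now let $\X^j=[r_j]$ with $r_j\ge2$, and put $r=\prod_jr_j$ and $r_{\max}=\max_jr_j$. Let $\cP_{\rm TV}(\rho)$ contain all $P$ with $d_{\rm TV}(P,\otimes_jP^j)\ge\rho$. The marginals are unknown and unrestricted.

\begin{theorem}[Minimax Separation for Contingency Tables]\label{th_TV}
If $\neff\ge r/\sqrt{r_{\max}}$ and $n\epsilon^2\ge r_{\max}$, then
\[
\rho^*_{\rm int}(\cP_{\rm TV})^2\asymp\frac{r}{\sqrt{r_{\max}}\;n\epsilon^{2d-2}},
\]
and two rounds suffice. The second condition follows from the first when $r_{\max}\le r^{2/3}$.
\end{theorem}

For $r_j=k$, $\delta=0$ and $\rho$ below a constant, the sample complexity is therefore of order $k^{d-1/2}/(\rho^2\epsilon^{2d-2})$. When $d=2$, this is $k^{3/2}/(\rho^2\epsilon^2)$. It lies strictly between the non-private $k/\rho^2$ \citep{DK} and the public-coin locally private $k^2/(\rho^2\epsilon^2)$ \citep{ACFST}.

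The case $m=1$ of the same argument covers the kernel metric, where interaction does not improve the rate.

\begin{corollary}\label{co_dhsic}
Suppose that no $\psi^j$ is constant, and let $\cP_{\dHSIC}(\rho)=\{P:\dHSIC(P)\ge\rho\}$. Then $\rho^*_{\rm int}(\cP_{\dHSIC})\asymp\rho^*_{\rm ni}(\cP_{\dHSIC})\asymp\neff^{-1/2}$, with constants that may depend on the kernels.
\end{corollary}

\section{Conclusion and Discussion}\label{sec_disc}

We have determined the minimax power of nonparametric joint independence tests when each variable has its own private curator. It is optimal for all curators but one to reduce each record to a single noisy bit, and for the remaining curator to run a private kernel test against those bits. Additional rounds can improve only the constants.

The lower bounds concern information-theoretic privacy of the whole transcript. Curators who rely on cryptographic assumptions, or on secure channels and an honest majority, can emulate a single curator. Our results measure what is lost without such assumptions.

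Several questions remain. Our constants grow at least exponentially in $d$, the bandwidth uses the value of $s$, and we have not studied the tests numerically. We have treated only a common privacy budget. Finally, we have not determined the non-interactive rates for $\bar\cP^s_{L_2}$ or for square tables. For those classes, the bound with $m_*=\min_jm_j$ does not match Proposition~\ref{pr_ni}.

\begin{appendices}

\section{Overview of Appendix}

Appendices~\ref{app_test} and~\ref{app_ni} analyze the two tests. Appendix~\ref{app_info} proves the information bound, and Appendix~\ref{app_lower} converts it into a bound on power. Appendices~\ref{app_L2} and~\ref{app_TV} derive the minimax rates. Appendix~\ref{app_lemmas} proves the two lemmas used by the tests.

\section{Technical Proofs}

\subsection{Proof for Theorem~\ref{th_test}}\label{app_test}

\begin{proof}
(i) Given the earlier messages, an entry $X^j_i$ affects only the messages of curator $j$. Its first-round likelihood ratio is at most $(1+\vartheta)/(1-\vartheta)=e^{\epsilon/2}$. In the second round, changing the entry moves each norm in \eqref{eq_M} by at most $2$. It therefore moves $M_0-\max_{b\in[B]}M_b$ by at most $4$. Conditionally on $\zeta_1,\dots,\zeta_B$, the noise $\zeta_0$ makes the posted bit $(\epsilon/2^d)$-DP. Curator $j$ posts fewer than $2^{d-1}$ such bits, and composition gives the claim.

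(ii) Condition on the features. Under $H_0$, the $D^{(0)}_i$ are independent fair signs, independent of $\mathbf X^j$. Hence $M_0,\dots,M_B$ are exchangeable, and each bit equals one with probability $1/(B+1)$. There are fewer than $d2^{d-1}$ bits.

(iii) Since $\dHSIC(P)\le2$ and $\neff\le n\epsilon^2$, condition \eqref{eq_power} with large $C$ forces $n\epsilon^2\ge4$. Relabel the curators so that $\tau_1$ is smallest. Let $P^{j:d}$ be the law of $(X^j,\dots,X^d)$, and put
\[
\nu_j=P^{j:d}-P^j\otimes P^{j+1:d},\qquad H_j=\Big\|\int\otimes_{l\ge j}\psi^l\dd\nu_j\Big\| .
\]
We have $P-\otimes_jP^j=\sum_{j<d}P^1\otimes\dots\otimes P^{j-1}\otimes\nu_j$. Also $\|\E\psi^1(X^1)\|^2=\E k^1(X^1_1,X^1_2)\le\tau_1$. Therefore
\[
\dHSIC(P)\le H_1+\sqrt{\tau_1}\sum_{j=2}^{d-1}H_j .
\]
It follows that either $H_1\ge\dHSIC(P)/d$, or $H_j^2\ge C/(d^2\neff)$ for some $j\ge2$. Fix the corresponding $j$, and let $S=\{j+1,\dots,d\}$. Given the features, the pairs $(X^j_i,D^{(0)}_i)$ are i.i.d., and
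\[
\mu:=\E\big[D^{(0)}_i\psi^j(X^j_i)\big]=\frac{\vartheta^{d-j}}2\int\psi^j(x^j)\prod_{l>j}f^l(x^l)\dd\nu_j .
\]
Apply Lemma~\ref{le_feat} to $l=j+1,\dots,d$ in turn, each time conditioning on the features already drawn. With probability at least $1-\beta/2$, we obtain $\|\mu\|^2\gtrsim\epsilon^{2(d-j)}H_j^2$.

If $j=1$, this gives $\|\mu\|^2\gtrsim C\{\tau_1/n+1/(n^{3/2}\epsilon)\}$. If $j\ge2$, it gives $\|\mu\|^2\gtrsim C/(n\epsilon^2)$. Because $n\epsilon^2\ge4$, either bound implies the condition of Lemma~\ref{le_flip} when $C$ is large. The bit for $(j,S)$ then equals one with conditional probability at least $1-\beta/2$.
\end{proof}

\subsection{Proof for Proposition~\ref{pr_ni}}\label{app_ni}

\begin{proof}
We may assume $n\epsilon^2\ge4$, since otherwise the power claim is vacuous for large $C$. Split the rows into $N=\lfloor n/b\rfloor$ blocks of size $b=\lceil\epsilon^{-2}\rceil$. For each block $I$, curator $j$ posts
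\[
G^j=b^{-1/2}\Big(\sum_{i\in I}f^j(X^j_i)+\frac2\epsilon\zeta\Big),
\]
with a fresh standard Laplace variable $\zeta$. This is $(\epsilon,0)$-DP.

Condition on the features. For $|S|\ge2$, let $\kappa_S$ be the joint cumulant of $(f^j(X^j))_{j\in S}$. Cumulants add over independent summands, so the joint cumulant of $(G^j)_{j\in S}$ is $b^{1-|S|/2}\kappa_S$. Let $\hat\kappa_S$ be the corresponding cumulant of the empirical distribution of the $N$ posted vectors.

By shift invariance, $\hat\kappa_S$ is a fixed polynomial in the empirical means of $\prod_{j\in S'}(G^j-\E G^j)$, $S'\subseteq S$. The central moments of $G^j$ up to order $2d$ are bounded by a constant, by Hoeffding's inequality and $b\epsilon^2\ge1$. Chebyshev's inequality thus gives a constant $C_1$ such that
\[
\max_{|S|\ge2}\big|\hat\kappa_S-b^{1-|S|/2}\kappa_S\big|\le C_1N^{-1/2}
\]
with probability at least $1-\min(\alpha,\beta/2)$. We reject when $\max_{|S|\ge2}|\hat\kappa_S|>C_1N^{-1/2}$. Under $H_0$ every $\kappa_S$ vanishes, so the level is at most $\alpha$.

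Under the alternative, the moment--cumulant formula and $d$ applications of Lemma~\ref{le_feat} give
\[
\max_{|S|\ge2}|\kappa_S|\gtrsim\Big|\E\prod_jf^j(X^j)-\prod_j\E f^j(X^j)\Big|\gtrsim\dHSIC(P)
\]
with probability at least $1-\beta/2$. The power is therefore at least $1-\beta$ once $\dHSIC(P)$ exceeds a large multiple of $b^{d/2-1}N^{-1/2}\asymp\neff^{-1/2}$.
\end{proof}

\subsection{Proof for Theorem~\ref{th_info}}\label{app_info}

\begin{proof}
All expectations are under $P_0$, and constants depend only on $d$. Steps 1--6 assume $\delta=0$, and Step 7 removes this assumption. We drop the superscript when only one curator is involved.

Let $u^j_a=\sqrt{m_j}\,\sigma^j_a\mathbf e_{c^j_a}\in\R^{m_j}$, where $\mathbf e_i$ is the $i$th basis vector. For arrays $y^j=(y^j_{ab})_{a\ne b}$ with $y^j_{ab}\in\R^{m_j}$, define the multilinear form
\[
\cA_w(y^1,\dots,y^d)=\sum_{a\ne b}\big\langle w,\otimes_jy^j_{ab}\big\rangle .
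\]
Then $U_w$ is the value of $\cA_w$ at $y^j_{ab}=u^j_a\circ u^j_b$.

\medskip
\textbf{Step 1 (Pinning and decoupling).}
Let $q\in[1/4,1/2]$, to be chosen in Step 3. Declare each entry \emph{pinned} with probability $q$, independently of everything else. Let $Y^j$ record which entries of column $j$ are pinned, together with their values. The protocol does not see $Y=(Y^1,\dots,Y^d)$. We write $Y^{-j}=(Y^l)_{l\ne j}$.

Set $\eta^j_a=-1/q$ if entry $(a,j)$ is pinned, and $\eta^j_a=1/(1-q)$ otherwise. Put $\chi^j_a=1+q\eta^j_a$, and define
\[
z_a=\chi_au_a=\frac{\one(a\text{ unpinned})}{1-q}\,u_a,\qquad\omega_a=\eta_au_a,\qquad v_a=z_a-\omega_a=\frac{\one(a\text{ pinned})}{q}\,u_a .
\]
Thus $v^j_a$ is a function of $Y^j$, and $\E[z^j_a\mid Y^j]=0$. Let $\cG_t=\sigma(Y,\Pi_0,\dots,\Pi_t)$ and $\cG=\cG_T$. A hat denotes conditional expectation given $\cG$. We use two facts.
\begin{itemize}
\item[(F1)] Given $\Pi_0,\dots,\Pi_t$, the pairs $(\mathbf X^j,Y^j)$, $j\in[d]$, are independent, and the message $\Pi_t$ changes the conditional law of the pair $j_t$ only. This follows by induction from Bayes' rule. In particular, if $\xi$ is a function of $(\mathbf X^j,Y^j,\Pi)$, then $\hat\xi$ is a function of $(Y^j,\Pi)$.
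\item[(F2)] The variables $\eta^j_1,\dots,\eta^j_n$ are independent, centered and bounded by $4$. They are independent of the data, of $\Pi$ and of $Y^{-j}$, jointly.
\end{itemize}

Let $\cA$ be any multilinear map into a Euclidean space. Let $\xi^j$ and $\varpi^j$ be functions of $(\mathbf X^j,Y^j)$ such that $\E[\xi^j\mid Y^j]=0$ and $\xi^j-\varpi^j$ is a function of $Y^j$. We claim that
\begin{equation}\label{eq_dec}
\E\|\cA(\hat\xi^1,\dots,\hat\xi^d)\|^2\le\sum_{j=1}^d\E\|\cA(\hat\xi^1,\dots,\hat\xi^{j-1},\varpi^j,\hat\xi^{j+1},\dots,\hat\xi^d)\|^2 .
\end{equation}
To see this, put $\xi^j_t=\E[\xi^j\mid\cG_t]$ and $\varpi^j_t=\E[\varpi^j\mid\cG_t]$. Let $L_t=\cA(\xi^1_t,\dots,\xi^d_t)$, and let $L^j_t$ be the same expression with $\varpi^j_t$ in place of $\xi^j_t$. By (F1), only one argument moves at each step, so $L$ and every $L^j$ are martingales. Also $L_0=0$. Since $\xi^j_t-\varpi^j_t$ does not depend on $t$, the increments of $L$ and $L^j$ coincide whenever $j_t=j$. Orthogonality of martingale increments gives
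\[
\E\|L_T\|^2=\sum_j\sum_{t:j_t=j}\E\|L^j_t-L^j_{t-1}\|^2\le\sum_j\E\|L^j_T\|^2 .
\]
Jensen's inequality, conditionally on $\cG$, now proves \eqref{eq_dec}.

\medskip
\textbf{Step 2 (Consequences of privacy).}
Let $\mathbf X^j_{-a}$ be column $j$ without its $a$th entry. Define
\[
\ell^j_a(x)=2m_j\,\Pb(X^j_a=x\mid\mathbf X^j_{-a},\Pi),\qquad\Lambda=\max_{j,a,x}|\ell^j_a(x)-1|,\qquad F^j_a=\E[u^j_a\mid\mathbf X^j_{-a},\Pi].
\]
Privacy gives $\Lambda\le e^\epsilon-1\le2\epsilon$. Each coordinate of $F^j_a$ is at most $\Lambda/\sqrt{m_j}$ in absolute value. Hence, for $b\ne a$,
\begin{equation}\label{eq_priv}
\|F_a\|\le\Lambda,\qquad\|F_a\circ u_b\|_1\le\Lambda,\qquad\E[u_au_a^\top\mid\mathbf X^j_{-a},\Pi]\preceq(1+\Lambda)I .
\end{equation}
For $a\ne b$, define
\[
h_{ab}=\E[z_a\circ z_b\mid\cG],\qquad g_{ab}=\hat z_a\circ\hat z_b,\qquad\Gamma_{ab}=h_{ab}-g_{ab}.
\]
We have $\E[z_a\mid\mathbf X^j_{-a},\cG]=\chi_aF_a$, with both sides zero when $a$ is pinned. Therefore $\hat z_a=\chi_a\hat F_a$ and $h_{ab}=\chi_a\E[F_a\circ z_b\mid\cG]$. Together with \eqref{eq_priv}, this gives
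\begin{equation}\label{eq_small}
\|\hat z_a\|\lesssim\epsilon,\qquad\|g_{ab}\|_1\lesssim\epsilon^2,\qquad\|h_{ab}\|_1\lesssim\epsilon .
\end{equation}
Since $z_b-\hat z_b=\omega_b-\hat\omega_b$, we also obtain two expressions for $\Gamma_{ab}$:
\begin{equation}\label{eq_Gamma}
\Gamma_{ab}=\chi_a\chi_b\,\E[(F_a-\hat F_a)\circ u_b\mid\cG]=\chi_a\,\E[F_a\circ(\omega_b-\hat\omega_b)\mid\cG].
\end{equation}
Finally, let $\mathbf T=\sum_a\otimes_j\hat z^j_a$. Apply \eqref{eq_dec} with $\xi^j=(z^j_a)_a$ and $\varpi^j=(\omega^j_a)_a$, and then use (F2) and \eqref{eq_small}. The result is
\begin{equation}\label{eq_T}
\E\|\mathbf T\|^2\lesssim\sum_jm_j\sum_a\E\prod_{l\ne j}\|\hat z^l_a\|^2\lesssim\neff\max_jm_j .
\end{equation}

\medskip
\textbf{Step 3 (Choosing the pinning rate).}
Fix $j$ and $a$. For $A\subseteq[n]\setminus\{a\}$, let $F^A=\E[F_a\mid(X^j_i)_{i\in A},\Pi]$ and $V(A)=\E\|F^A\|^2$. Then $0\le V(A)\le\E\|F_a\|^2\lesssim\epsilon^2$.

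The vector $\Gamma_{ab}$ vanishes if $a$ or $b$ is pinned. Otherwise, let $A$ be the pinned set of column $j$. The first expression in \eqref{eq_Gamma} becomes
\[
\Gamma_{ab}=(1-q)^{-2}\,\E\big[(F^{A\cup\{b\}}-F^A)\circ u_b\mid(X^j_i)_{i\in A},\Pi\big].
\]
Since $\|x\circ u_b\|_1\le\sqrt{m_j}\|x\|$, the mean of $\|\Gamma_{ab}\|_1^2$ given this pinned set is at most $16m_j\{V(A\cup\{b\})-V(A)\}$. Let $A_q$ contain each element of $[n]\setminus\{a\}$ independently with probability $q$. Then
\[
\sum_{b\ne a}\E\|\Gamma_{ab}\|_1^2\le16m_j\sum_{b\ne a}\E\big[V(A_q\cup\{b\})-V(A_q\setminus\{b\})\big]=16m_j\frac{\mathrm d}{\mathrm dq}\E V(A_q).
\]
Divide by $m_j$, sum over $a$ and $j$, and integrate over $q\in[1/4,1/2]$. The integral is $O(n\epsilon^2)$. We can therefore fix one $q$ such that
\begin{equation}\label{eq_pin}
\sum_{a\ne b}\E\|\Gamma^j_{ab}\|_1^2\lesssim nm_j\epsilon^2\qquad\text{for all }j\in[d].
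\end{equation}

Let $x^l_{ab}=\max(\|g^l_{ab}\|_1,\|h^l_{ab}\|_1)$. By \eqref{eq_small}, $x^l_{ab}\lesssim\min(\epsilon,\epsilon^2+\|\Gamma^l_{ab}\|_1)$. Let $J\subseteq[d]$, and distinguish whether some $l\in J$ has $\|\Gamma^l_{ab}\|_1>\epsilon^2$. In both cases,
\[
\prod_{l\in J}(x^l_{ab})^2\lesssim\epsilon^{4|J|}+\epsilon^{2|J|-2}\sum_{l\in J}\|\Gamma^l_{ab}\|_1^2 .
\]
Combining this with \eqref{eq_pin} yields
\begin{equation}\label{eq_K}
K(J):=\sum_{a\ne b}\E\prod_{l\in J}(x^l_{ab})^2\lesssim n^2\epsilon^{4|J|}+n\epsilon^{2|J|}\sum_{l\in J}m_l .
\end{equation}
The product of two of the $m_l$ with different indices is at most $m$. Hence, for $j\ne l$,
\begin{equation}\label{eq_K2}
m_jK([d]\setminus\{j\})\lesssim m_j\neff^2+m\neff,\qquad\epsilon^4m_lK([d]\setminus\{j,l\})\lesssim m_l\neff^2+m\neff .
\end{equation}

\medskip
\textbf{Step 4 (Decoupling the U-statistic).}
Let $\xi^j_{ab}=z^j_a\circ z^j_b$. The variables $\chi^j_a$ are independent with mean one, and they are independent of the data and $\Pi$. Therefore $\E[U_w\mid\Pi]=\E[\cA_w(\xi^1,\dots,\xi^d)\mid\Pi]$. By (F1), $\E[\cA_w(\xi^1,\dots,\xi^d)\mid\cG]=\cA_w(h^1,\dots,h^d)$. So the left side of \eqref{eq_info} is at most $\E\cA_w(h^1,\dots,h^d)^2$.

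We apply \eqref{eq_dec} with
\[
\varpi_{ab}=z_a\circ z_b-v_a\circ v_b=\{\eta_a+\eta_b+(2q-1)\eta_a\eta_b\}\,u_a\circ u_b .
\]
Fix $j$ and consider the $j$th term of \eqref{eq_dec}. Let $W_{ab}\in\R^{m_j}$ be the contraction of $w$ with the vectors $h^l_{ab}$, $l\ne j$. It is symmetric in $a,b$, it is a function of $(Y^{-j},\Pi)$, and $\|W_{ab}\|_\infty\le\prod_{l\ne j}x^l_{ab}$. By (F2), the $j$th term satisfies
\[
\E\Big(\sum_{a\ne b}\langle\varpi^j_{ab},W_{ab}\rangle\Big)^2\lesssim\sum_a\E\Big\langle u^j_a,\sum_{b\ne a}W_{ab}\circ u^j_b\Big\rangle^2+\sum_{a\ne b}\E\langle u^j_a,W_{ab}\circ u^j_b\rangle^2 .
\]
In each inner product on the right, the second vector is a function of $(\mathbf X^j_{-a},Y^{-j},\Pi)$. By (F1) and the last bound in \eqref{eq_priv}, the right side is at most a constant times
\[
\sum_a\E\Big\|\sum_{b\ne a}W_{ab}\circ u^j_b\Big\|^2+m_jK([d]\setminus\{j\}).
\]
Now substitute the identity $u_b=\hat z_b+(1-q)\omega_b-\hat\omega_b$. By (F2),
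\[
\sum_a\E\Big\|\sum_{b\ne a}W_{ab}\circ\omega^j_b\Big\|^2\lesssim m_jK([d]\setminus\{j\}).
\]
The same bound holds for $\hat\omega^j_b$ by Jensen's inequality, because $W_{ab}$ is $\cG$-measurable. In view of \eqref{eq_K2}, it remains to show that
\begin{equation}\label{eq_goal}
\sum_a\E\Big\|\sum_{b\ne a}W_{ab}\circ\hat z^j_b\Big\|^2\lesssim\neff^2\max_lm_l+m\neff .
\end{equation}

\medskip
\textbf{Step 5 (Bounding the remaining sum).}
With $l$ and $l'$ ranging over $[d]\setminus\{j\}$, we have the telescoping identity
\[
\otimes_lh^l_{ab}=\otimes_lg^l_{ab}+\sum_l\big(\otimes_{l'<l}g^{l'}_{ab}\big)\otimes\Gamma^l_{ab}\otimes\big(\otimes_{l'>l}h^{l'}_{ab}\big).
\]
It splits the vector in \eqref{eq_goal} into $d$ parts, which we bound separately.

In the part coming from $\otimes_lg^l_{ab}$, coordinate $c^j$ equals
\[
\sum_{(c^l)_{l\ne j}}w_c\,\Big(\prod_{l\ne j}\hat z^l_{a,c^l}\Big)\big(\mathbf T-\otimes_{l=1}^d\hat z^l_a\big)_c .
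\]
By the Cauchy--Schwarz inequality and \eqref{eq_small}, the squared norm of this part is $O(\epsilon^{2d-2}(\|\mathbf T\|^2+1))$. After summing over $a$ and using \eqref{eq_T}, its contribution is $O(\neff^2\max_lm_l)$.

The part containing $\Gamma^l_{ab}$ has the form $\sum_{b\ne a}\sum_{i\in[m_l]}\Gamma^l_{ab,i}\,y_{b,i}$. Here the vectors $y_{b,i}\in\R^{m_j}$ are functions of $(Y^{-l},\Pi)$, and
\[
\|y_{b,i}\|\le\|\hat z^j_b\|\prod_{l'\ne j,l}x^{l'}_{ab}\lesssim\epsilon\prod_{l'\ne j,l}x^{l'}_{ab}.
\]
Put $R_i=\sum_{b\ne a}\omega^l_{b,i}\,y_{b,i}$. By the second expression in \eqref{eq_Gamma}, this part equals
\[
\chi^l_a\,\E\Big[\sum_iF^l_{a,i}(R_i-\hat R_i)\,\Big|\,\cG\Big].
\]
By the Cauchy--Schwarz inequality, its squared norm is at most
\[
4\,\E[\Lambda^2\mid\cG]\sum_i\E[\|R_i\|^2\mid\cG]\lesssim\epsilon^2\sum_i\E[\|R_i\|^2\mid\cG].
\]
By (F2) for curator $l$, together with $\|u^l_b\|^2=m_l$,
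\[
\sum_i\E\|R_i\|^2\lesssim\sum_{b\ne a}\E\sum_i(u^l_{b,i})^2\|y_{b,i}\|^2\lesssim m_l\epsilon^2\sum_{b\ne a}\E\prod_{l'\ne j,l}(x^{l'}_{ab})^2 .
\]
After summing over $a$, this part contributes $O(\epsilon^4m_lK([d]\setminus\{j,l\}))$. By \eqref{eq_K2}, this proves \eqref{eq_goal}, and hence \eqref{eq_info} for $\delta=0$.

\medskip
\textbf{Step 6 (Non-interactive protocols).}
Fix any $j$. As at the start of Step 4, but without pinning column $j$, we have
\[
\E[U_w\mid\Pi]=\E\Big[\sum_{a\ne b}\langle u^j_a\circ u^j_b,W_{ab}\rangle\,\Big|\,\Pi\Big].
\]
Without interaction, $h^l_{ab}$ is a function of $\Pi_0$, $Y^l$ and the message of curator $l$. The array $(W_{ab})$ is thus independent of $\mathbf X^j$, and the summands with $a<b$ are orthogonal. The second moment of the sum is
\[
2\sum_{a\ne b}\E\|W_{ab}\|^2\le2m_jK([d]\setminus\{j\}).
\]
Choose $j$ to minimize $m_j$, and apply \eqref{eq_K2}.

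\medskip
\textbf{Step 7 (Approximate privacy).}
The variable $\ell^j_a(x)$ is the density of the law of $(\mathbf X^j_{-a},\Pi)$ given $X^j_a=x$, relative to its unconditional law. So $(\epsilon,\delta)$-DP gives $\E(\ell^j_a(x)-e^\epsilon\ell^j_a(x'))_+\le\delta$. Since $\min_x\ell^j_a(x)\le1\le\max_x\ell^j_a(x)$,
\[
(\Lambda-2\epsilon)_+\le\sum_{j,a,x,x'}\big(\ell^j_a(x)-e^\epsilon\ell^j_a(x')\big)_+ .
\]
Together with $\Lambda\le2m$, this yields $\E(\Lambda-2\epsilon)_+^2\lesssim nm^3\delta$. Define
\[
\cE=\{\Lambda\le3\epsilon\}\cap\{\E[\Lambda^2\mid\cG]\le9\epsilon^2\}.
\]
Markov's inequality and $\epsilon^{-2}\le n$ give $\pi:=\Pb(\cE^c)\lesssim n^2m^3\delta$, for every $q$.

Steps 2--6 used privacy only through the pointwise bounds $\Lambda\lesssim\epsilon$ and $\E[\Lambda^2\mid\cG]\lesssim\epsilon^2$, and these hold on $\cE$. At each such use, we now bound the integrand on $\cE^c$ by the deterministic estimates
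\[
\|F^j_a\|+\|\hat z^j_a\|\lesssim\sqrt{m_j},\qquad x^j_{ab}+\|\Gamma^j_{ab}\|_1\lesssim m_j,\qquad u^j_a(u^j_a)^\top\preceq m_jI .
\]
This adds $O(nm_j^2\pi)$ to \eqref{eq_pin}, $O(n^2\pi\prod_{l\in J}m_l^2)$ to \eqref{eq_K}, and $O(nm\pi)$ to \eqref{eq_T}. In Steps 4--6, the integrands summed over the rows are $O(n^3m^2)$, and the three errors just listed contribute $O(n^2m^2\pi)$. The total additional error is $O(n^3m^2\pi)=O((nm)^5\delta)$.
\end{proof}

\subsection{Proof for Proposition~\ref{pr_lower}}\label{app_lower}

\begin{proof}
The assumption gives $\sqrt m\le m/\sqrt{m_*}\le2^dn$, so $(nm)^5\delta\lesssim m$. The right side of \eqref{eq_info} is therefore at most $Q:=C(m_*\neff^2+m\neff)$.

\textbf{Step 1 (Curvature of the power function).}
The power function
\[
G(\theta)=\E_{P_\theta}[\phi]=\E_{P_0}\Big[\phi\prod_a\Big(1+\theta_{c_a}\prod_j\sigma^j_a\Big)\Big]
\]
is a polynomial in $\theta$. Differentiating gives $\sum_cw_c\partial_c^2G(0)=\E_{P_0}[\phi U_w]/m$. By Theorem~\ref{th_info}, this is at most $\sqrt Q/m$ in absolute value.

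Now let $\|\theta_0\|_\infty\le1/2$. Before running the protocol, use public randomness to replace each row, with probability $1/2$, by a public draw from $P_{2\theta_0}$. The modified protocol is still $(\epsilon,\delta)$-DP, and it is non-interactive if the original one is. Since $\frac12P_{2\theta_0}+\frac12P_\theta=P_{\theta_0+\theta/2}$, its power function is $\theta\mapsto G(\theta_0+\theta/2)$. Applying the previous bound to it, we obtain
\begin{equation}\label{eq_curv}
\Big|\sum_cw_c\,\partial_c^2G(\theta_0)\Big|\le\frac{4\sqrt Q}m\qquad\text{whenever }\|\theta_0\|_\infty\le\tfrac12\text{ and }\|w\|_\infty\le1 .
\end{equation}

\textbf{Step 2 (Interpolating the prior).}
Let $\xi$ be uniform on $[-1,1]^{\cC}$. For $t\le1/2$, integration by parts in each coordinate and \eqref{eq_curv} give
\[
\frac{\mathrm d}{\mathrm dt}\E G(t\xi)=\sum_c\E[\xi_c\,\partial_cG(t\xi)]=\frac t2\,\E\sum_c(1-\xi_c^2)\,\partial_c^2G(t\xi)\le\frac{2t\sqrt Q}m .
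\]
Hence $\E G(\gamma\xi)\le\alpha+\gamma^2\sqrt Q/m$ for $\gamma\le1/2$. Moreover,
\[
\frac{\gamma^2\sqrt Q}m\lesssim\frac{\gamma^2}{\gamma_0^2}+\gamma^2\sqrt{\frac{\neff}m}\le\frac{\gamma^2}{\gamma_0^2}+\frac{\gamma^2}{\gamma_0}\lesssim c_0^2 .
\]
Let $\kappa=1-\alpha-\beta$. Choose $c_0$ so that $\gamma\le1/2$ and $\E G(\gamma\xi)\le\alpha+\kappa/2$.

If $\|\xi\|_1<c_1m$, then at least half of the coordinates satisfy $|\xi_c|<2c_1$. By Markov's inequality, this has probability at most $4c_1$. Take $c_1=\kappa/16$. If $G(\gamma\xi)\ge1-\beta$ held whenever $\|\xi\|_1\ge c_1m$, we would have $\E G(\gamma\xi)\ge\alpha+3\kappa/4$, a contradiction.
\end{proof}

\subsection{Proof for Theorem~\ref{th_L2}}\label{app_L2}

\begin{proof}
Let $p_*$ equal $p/d$ in (i), $0$ in (ii), and $p_{\max}$ in (iii). Put $\lambda=\neff^{-2/(4s+2p-p_*)}\le1$. In each case the claimed rate is $\lambda^s$, and
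\begin{equation}\label{eq_lam}
\lambda^{p_*/2}/\neff=\lambda^{2s+p}.
\end{equation}

\textbf{Step 1 (Upper bounds).}
Take $k^j(x,x')=\exp\{-\|x-x'\|^2/(2\lambda^2)\}$. Use Plancherel's identity and keep only the frequencies $\|\xi\|\le1/\lambda$:
\[
\dHSIC(P)^2=(2\pi)^{-p/2}\lambda^p\int e^{-\lambda^2\|\xi\|^2/2}|\mathcal Fg_P(\xi)|^2\dd\xi\gtrsim\lambda^p\big(\|g_P\|_{L_2}^2-R^2\lambda^{2s}\big).
\]
So if $\|g_P\|_{L_2}\ge A\lambda^s$ with $A\ge2R$, then $\dHSIC(P)^2\gtrsim A^2\lambda^{p_*/2}/\neff$ by \eqref{eq_lam}. For large $A$, Proposition~\ref{pr_ni} gives the upper bound in (ii).

In (i), the bound on the product of the marginals gives $\prod_j\tau_j^2\le M\pi^{p/2}\lambda^p$. In (iii), each $\tau_j^2\le M\pi^{p_j/2}\lambda^{p_j}$. In both cases, $\min_j\tau_j\lesssim\lambda^{p_*/2}$. Also,
\[
(n\epsilon^2)^{-1/2}\le\neff^{-1/2}=\lambda^{(4s+2p-p_*)/4}\le\lambda^{p_*/2},
\]
because $3p_*\le4s+2p$. This inequality is automatic in (i) and assumed in (iii). Thus \eqref{eq_power} holds for large $A$.

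\textbf{Step 2 (Lower bounds).}
Let $m_j=\lceil\lambda^{-q_j}\rceil$, where
\[
(q_1,\dots,q_d)=\begin{cases}(p/d,\dots,p/d)&\text{in (i)},\\(p,0,\dots,0)&\text{in (ii)},\\(p_1,\dots,p_d)&\text{in (iii)}.\end{cases}
\]
Then $1\le m\lambda^p\le2^d$ and $m_*=\lceil\lambda^{-p_*}\rceil$. By \eqref{eq_lam}, $\gamma_0^2\asymp\lambda^{2s}$ and $\gamma_0^2\le2^d$.

Fix nonzero smooth functions $\Psi^j$ with compact support in $(0,1)^{p_j}$, such that $|\Psi^j|\le1$ and $\int\Psi^j=0$. Fix disjoint cubes $y^j_i+\lambda(0,1)^{p_j}$, $i\in[m_j]$. Curator $j$ privately replaces each discrete entry $(c^j,\sigma^j)$ by $y^j_{c^j}+\lambda V$, where $V$ has density $1+\sigma^j\Psi^j$ on the unit cube. This turns a DP protocol for continuous data into a DP protocol of the same type for the model of Section~\ref{sec_info}.

Under $P_\theta$, a transformed row has density
\[
\frac1{m\lambda^p}\Big\{1+\theta_c\prod_j\Psi^j\Big(\frac{x^j-y^j_{c^j}}\lambda\Big)\Big\}
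\]
on the product cube indexed by $c$. This density is at most $2$. Its marginals are uniform on the unions of the cubes, and their product is at most $1$. In (iii), each marginal density is at most $1$. The function $g_P$ is the part of the display that contains $\theta_c$.

Take $\gamma=c'\lambda^s$ with a small constant $c'$, and let $\theta$ be given by Proposition~\ref{pr_lower}. Since the bumps have disjoint supports,
\[
\|g_P\|_{L_2}^2\asymp\|\theta\|^2/m\in[c_1^2\gamma^2,\gamma^2].
\]
For the same reason, every partial derivative of $g_P$ of order $t=\lceil s\rceil$ has squared $L_2$ norm $O(\lambda^{-2t}\gamma^2)$. H\"older's inequality in the Fourier domain then gives
\[
\int\|\xi\|^{2s}|\mathcal Fg_P(\xi)|^2\dd\xi\lesssim\lambda^{-2s}\gamma^2=c'^2 .
\]
For small $c'$, the transformed law belongs to the alternative class with $\rho\asymp\lambda^s$, and the test has power below $1-\beta$ against it.
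\end{proof}

\subsection{Proofs for Theorem~\ref{th_TV} and Corollary~\ref{co_dhsic}}\label{app_TV}

\begin{proof}[Proof of Theorem~\ref{th_TV}]
For the lower bound, embed $[m_j]\times\{\pm1\}$ in $[r_j]$ with $m_j=\lfloor r_j/2\rfloor$. Then $\gamma_0^2\asymp r/(\sqrt{r_{\max}}\,\neff)$ and $\gamma_0\le1$. Since $d_{\rm TV}(P_\theta,P_0)=\|\theta\|_1/(2m)$, Proposition~\ref{pr_lower} applies.

For the upper bound, suppose that $r_1=r_{\max}$. We use a private version of the flattening step of \cite{DK}. From the first half of the rows, curator $1$ computes the histogram of its column and adds Laplace noise of scale $2/\epsilon$ to each count. It normalizes the counts and projects them onto the probability simplex. The resulting estimate $\tilde P$ satisfies
\[
\E\|\tilde P-P^1\|^2\lesssim\frac1n+\frac{r_1}{n^2\epsilon^2}\lesssim\frac1{r_1}.
\]
In the second half of the rows, curator $1$ replaces each symbol $x$ by a uniformly chosen one of $t_x=1+\lceil r_1\tilde P(x)\rceil$ copies of $x$. There are at most $3r_1$ copies in total. The total variation distance between the joint law and the product of its marginals is unchanged.

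Run Algorithm~\ref{alg} on the second half, with the kernels $\one(x=x')$ and with $\beta/2$ in place of $\beta$. Only curator $1$ uses $\tilde P$, so there are still two rounds. The two halves are disjoint, so the protocol is $(\epsilon,0)$-DP. Conditionally on $\tilde P$, it has level $\alpha$.

Under the alternative, the Cauchy--Schwarz inequality gives $\dHSIC^2\ge4\rho^2/(3r)$. In addition,
\[
\tau_1^2=\sum_x\frac{P^1(x)^2}{t_x}\le2\|\tilde P-P^1\|^2+\frac2{r_1}.
\]
Thus $\tau_1\lesssim r_1^{-1/2}$ with probability at least $1-\beta/2$. Since $(n\epsilon^2)^{-1/2}\le r_1^{-1/2}$, condition \eqref{eq_power} holds once $\rho^2$ exceeds a large multiple of $r/(\sqrt{r_1}\,\neff)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co_dhsic}]
The upper bound is Proposition~\ref{pr_ni}. For the lower bound, take $m_j=1$ and identify $\sigma^j=\pm1$ with points $x^j_\pm$ such that $\psi^j(x^j_+)\ne\psi^j(x^j_-)$. Then
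\[
\dHSIC(P_\theta)=|\theta|\prod_j\tfrac12\|\psi^j(x^j_+)-\psi^j(x^j_-)\|,
\]
and Proposition~\ref{pr_lower} applies with $\gamma_0=\neff^{-1/2}$.
\end{proof}

\section{Technical Lemmas}\label{app_lemmas}

\subsection{Lemma on Random Features}

\begin{proof}[Proof of Lemma~\ref{le_feat}]
Let $t=\beta'/8$, and let $Z$ be standard normal. Choose $A$ so large that $a^2:=\E(|Z|-A)_+^2$ satisfies $4a^2/t^2\le\beta'/2$.

We define kernels $k_0=k,k_1,k_2,\dots$ recursively. Let $G_i$ be a centered Gaussian process with covariance $k_i$, independent of the earlier ones. A jointly measurable version is obtained by expanding in an orthonormal basis of the separable reproducing kernel Hilbert space. Let $\bar G_i$ be $G_i$ clipped to $[-A,A]$, and put $R_i=G_i-\bar G_i$. Define $k_{i+1}(x,x')=a^{-2}\E[R_i(x)R_i(x')]$. This kernel is again continuous, with diagonal at most one. Finally, set
\[
f=\frac1{2A}\sum_{i\ge0}2^{-i}\bar G_i ,
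\]
which takes values in $[-1,1]$.

Write $L(g)=\int g(x)u(y)\dd\nu$, and put
\[
\varsigma_i^2=\E\|L(G_i)\|^2=\iint k_i(x,x')\langle u(y),u(y')\rangle\dd\nu\dd\nu .
\]
Then $\varsigma_0=\|\int\psi\otimes u\dd\nu\|$, which we may assume is positive, and $\E\|L(R_i)\|^2=a^2\varsigma_{i+1}^2$. The sequence $(\varsigma_i)$ is bounded, so $2^{-i}\varsigma_i$ attains its maximum at some index $i$. At that index, $2^{-i}\varsigma_i\ge\varsigma_0$ and $\varsigma_{i+1}\le2\varsigma_i$.

We can write $2^{i+1}A\,L(f)=L(G_i)+z-L(R_i)$, where $z$ is independent of $G_i$. The covariance eigenvalues $e_1,e_2,\dots$ of the Gaussian vector $L(G_i)$ sum to $\varsigma_i^2$. For any $v>0$, conditioning on $z$ gives
\[
\Pb\big(\|L(G_i)+z\|\le v\varsigma_i\big)\le e^{1/2}\,\E\exp\Big(-\frac{\|L(G_i)+z\|^2}{2v^2\varsigma_i^2}\Big)\le e^{1/2}\prod_h\Big(1+\frac{e_h}{v^2\varsigma_i^2}\Big)^{-1/2}\le2v .
\]
Take $v=2t$. By Markov's inequality, $\Pb(\|L(R_i)\|\ge t\varsigma_i)\le4a^2/t^2$. With probability at least $1-\beta'$, we therefore have
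\[
\|L(f)\|\ge\frac{t\,2^{-i}\varsigma_i}{2A}\ge\frac{t\,\varsigma_0}{2A}.\qedhere
\]
\end{proof}

\subsection{Lemma on Resampling Tests}

\begin{lemma}[Power of the Second Round]\label{le_flip}
Suppose that the pairs $(X^j_i,D^{(0)}_i)$, $i\in[N]$, are i.i.d., and let $\mu=\E[D^{(0)}_1\psi^j(X^j_1)]$. There is a constant $C$ such that the statistics in \eqref{eq_M} satisfy $\Pb(M_0>\max_{b\in[B]}M_b)\ge1-\beta/2$ whenever
\[
\|\mu\|^2\ge C\Big(\frac{\tau_j}N+\frac1{N^{3/2}\epsilon}+\frac1{N^2\epsilon^2}\Big).
\]
\end{lemma}

\begin{proof}
Since $\|\mu\|\le1$, we may assume $N\ge2$. The squared norm in \eqref{eq_M} equals $t+Q_b$, where
\[
t=\sum_ik^j(X^j_i,X^j_i)\le N,\qquad Q_b=\sum_{i\ne i'}D^{(b)}_iD^{(b)}_{i'}k^j(X^j_i,X^j_{i'}).
\]
Let $x=\E Q_0=N(N-1)\|\mu\|^2$. The operator $\E[\psi^j(X^j)\otimes\psi^j(X^j)]$ has Hilbert--Schmidt norm $\tau_j$. Hence $\E\langle\psi^j(X^j),\mu\rangle^2\le\tau_j\|\mu\|^2$. The variance formula for U-statistics gives
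\[
\mathrm{Var}(Q_0)\le4N\tau_jx+2N^2\tau_j^2,\qquad\E Q_b^2\le2N^2\tau_j^2\quad(b\ge1).
\]
By assumption $x\ge CN\tau_j/2$, and $B$ is a constant. For large $C$, Chebyshev's inequality shows that $Q_0\ge x/2$ and $\max_{b\ge1}Q_b\le x/4$ with probability at least $1-\beta/4$. On this event, the norm for $b=0$ exceeds each of the others by at least
\[
\sqrt{t+x/2}-\sqrt{t+x/4}\ge\frac{x}{8\sqrt{N+x}}\gtrsim\frac{\sqrt C}{\epsilon}.
\]
For large $C$, this gap exceeds $2^{d+3}\epsilon^{-1}\max_b|\zeta_b|$ with probability at least $1-\beta/4$.
\end{proof}

\end{appendices}
\end{document}
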